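# One Hidden Input Makes Causal Imitation and Value of Information Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator that lacks some of an expert's inputs may still be able to match the expert's performance. For a single action, and for sequences of actions with full recall, complete graphical criteria say when this is so. The parallel question for influence diagrams is whether an observation can have positive value of information. It has a complete criterion under sufficient recall and has been open in general. We show that both questions are undecidable when memory is limited and there are several reward signals. Imitability is undecidable even if the imitator receives every observed input of the expert and the diagram contains exactly one unobserved confounder. Value of information is undecidable under its standard definition, in which one arrow is removed and each variable has its own arbitrary finite domain. The proof builds a diagram in which the missing input is worthless unless the domain sizes of the actions encode a solution of a given Diophantine equation.

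## 1 Introduction

A central aim of graphical causal inference is to decide from a diagram alone what an agent needs to observe. Zhang, Kumor and Bareinboim [1] achieved this for imitation learning with one action: the expert's latent reward can be matched in every compatible model exactly when a $\pi$-backdoor admissible set exists. Kumor et al. [2] gave a complete criterion for sequences of actions, provided each action may use every earlier observed variable. Jamshidi et al. [3] showed that the problem becomes NP-hard when the diagram carries context-specific independences. These results do not cover teams of agents or controllers with limited memory, where each action has its own fixed inputs.

Decision analysis has met the same boundary. An observation is *material* if, in some model compatible with the diagram, withholding it lowers the best attainable sum of expected rewards. Lauritzen and Nilsson [4] gave a sound criterion for immateriality. Van Merwijk et al. [5] proved it complete for observations of chance variables in *soluble* diagrams, those with sufficient recall. For insoluble diagrams with one reward, Lee and Bareinboim [6] found a stronger sound criterion, and Carey et al. [7] proved some of its conditions necessary. No complete criterion for general diagrams has been known. Hardness results exist when the action sets are part of the input [8].

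An example shows what changes without recall. Three trucks drive in convoy. The first sees the road ahead, $W$, and sends a signal $A$. The second sees $A$ and sends a signal $X$. The third sees $X$ and takes an action $R$. All three human drivers also see the weather $S$, and the reward $Y$ depends on $W,S,R$. The imitating convoy has the same inputs, except that its second truck has no weather sensor.

Behavior cloning can fail here. Take independent fair bits $W,S$, and let $A\gets W$, $X\gets A\oplus S$, $R\gets X\oplus S$ and $Y\gets I_{\{R=W\}}$. The experts earn $1$ and their clones earn $1/2$. Yet $S$ is never material for $X$. For any deterministic experts and any fixed weather, $R$ takes no more values than the smaller of the domains of $A$ and $X$. So the first truck can send the index of the right value, the second can repeat it, and the third can decode it. The criteria of [4, 6] miss this, because the path $X\leftarrow S\to Y$ is open (see condition I of [7, Def. 7]).

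The imitator in this example succeeds by recoding the experts' signals, and whether a recoding exists depends on domain sizes. We show that this dependence can express all of Diophantine arithmetic. Our contributions are the following. (1) Imitability with several rewards is undecidable, even with a single unobserved confounder. (2) Materiality of a single observation, as defined in [5], is undecidable. (3) We determine the exact degree of both problems and deduce that no effective system of graphical rules is sound and complete for either. All proofs are in Appendix A.

The closest undecidability result is Li's theorem on network coding [9], where all links share one alphabet. Our setting has two further obstacles. A causal diagram cannot declare that two actions have equal domains, or even that an action has more than one value. Also, the expert can use every arrow that we add for the imitator's benefit. We do not use Li's theorem, but we borrow three known ideas:

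- adding messages on a shared link, as in the butterfly network [10];
- computing with permutations of a register that is already full [11, 12];
- J. Robinson's definition of addition from successor and multiplication [13].

### 1.1 Preliminaries

We write $\mathscr D_X$ for the domain of a variable $X$, and $[n]=\{0,\dots,n-1\}$. For a variable or set of variables $A$, $\|A\|$ is the number of its joint values, with $\|\emptyset\|=1$.

We use structural causal models [14]. In a model *compatible* with a diagram $\mathcal G$, each variable is a function of its parents and of some exogenous variables. The exogenous variables are mutually independent, and two variables share one only if a bi-directed arrow joins them. Functions may ignore arguments. All domains are finite and nonempty. They belong to the model, and the diagram places no restriction on them.

We rely on two classical theorems. First, deciding whether a polynomial equation with integer coefficients has a solution in positive integers is $\Sigma^0_1$-complete (Davis, Putnam, Robinson and Matiyasevich [15]). Second, the first-order theory of the real numbers is decidable (Tarski [16]).

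## 2 Imitation Learning with Several Actions

The variables of a diagram are *covariates*, *actions* and *rewards*. Covariates and actions are observed, with joint distribution $P(\mathbf o)$. Rewards are latent and real-valued, and they have no children. The *return* is the sum of their expectations. The structural functions of the actions describe the expert.

A *policy space* $\Pi$ assigns to each action a set of observed inputs, such that making these its parents leaves the diagram acyclic. A *deterministic policy* makes each action a function of its inputs. A *mixture* is a distribution over deterministic policies, sampled once before the episode, as in apprenticeship learning [17]. Every stochastic policy is equivalent to a mixture.

**Definition 1 (Imitability).** The rewards are *imitable* w.r.t. $\langle\mathcal G,\Pi\rangle$ if some map from $P(\mathbf o)$ to mixtures $\pi$ in $\Pi$ gives $P(y\mid \mathrm{do}(\pi))=P(y)$ for every reward $Y$, in every model compatible with $\mathcal G$.

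For one action and one reward, this is the notion of [1]. The next definition follows [5, Def. 5 and Thm. 7].

**Definition 2 (Materiality).** Let $\mathcal G$ have no bi-directed arrows, and let each action's inputs be its parents. An arrow $Z\to X$ from a covariate to an action is *material* if, in some compatible model, the maximum return decreases when $Z$ is removed from the inputs of $X$.

### 2.1 Undecidability of Imitation

If the imitator receives the parents of every action and no bi-directed arrow meets an action, behavior cloning succeeds (cf. [1, Thm. 1]). Our main result concerns diagrams that are one arrow away from this case.

**Theorem 1.** *There is an algorithm that takes a polynomial equation with integer coefficients and outputs a diagram $\mathcal G_0$, a covariate $Z$ and an action $X$ with the following properties. The diagram $\mathcal G_0$ has no bi-directed arrows, its covariates have no parents, and it has at most $157$ rewards. Let $\Pi$ give each action its parents in $\mathcal G_0$. Let $\mathcal G$ be $\mathcal G_0$ with either $Z\leftrightarrow X$ or $Z\to X$ added.*

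*(a) If the equation has no solution in positive integers, the rewards are imitable w.r.t. $\langle\mathcal G,\Pi\rangle$.*

*(b) If it has such a solution, then in some model compatible with $\mathcal G$ the expert's return strictly exceeds that of every mixture in $\Pi$.*

In case (a), demonstrations alone suffice to match the distribution of each reward. In case (b), even an imitator that knows the model falls short in expectation. So every notion of successful imitation between these two is undecidable. We have not tried to optimize the constant $157$.

**Corollary 1.** *Imitability is $\Pi^0_1$-complete, even for diagrams with one bi-directed arrow in which every action receives all its parents. Materiality is $\Sigma^0_1$-complete.*

**Corollary 2.** *No recursively enumerable set of decidable, sound criteria covers all imitable instances, or all immaterial arrows. No computable function of the diagram bounds the domain sizes needed to witness materiality.*

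## 3 Encoding Arithmetic in a Causal Diagram

We first put Diophantine equations into a form that a diagram can test.

**Definition 3 (Odd System).** An *odd system* has finitely many unknowns, one of which, $c$, is marked. It has finitely many constraints
$$\beta\,(\alpha-1)<\gamma ,$$
where $\alpha,\beta,\gamma$ are products of unknowns and only $\beta$ may be the empty product. A *solution* assigns odd positive integers to the unknowns, with $c\ge 3$, so that all constraints hold. A *slot* is one occurrence of an unknown in a constraint. It is a *left* slot if it lies in $\alpha$ or $\beta$, and a *right* slot otherwise.

When $\beta$ is empty, the constraint says $\alpha\le\gamma$.

**Lemma 1.** *From a polynomial equation one can compute an odd system that has a solution if and only if the equation has a solution in positive integers. In this system, every unknown has a left slot and at most five slots in all. Every constraint has at most nine slots, and no unknown occurs on both sides of one constraint.*

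Fix such a system for the rest of this section.

### 3.1 The Diagram

The diagram is made of *sessions*. Session $j$ carries information from a covariate $W_j$, its *source*, to an action $R_j$, its *receiver*. On the way it passes through *layers*, which are sets of actions called *hubs*. Hubs are shared between sessions.

There is a *cube hub* for each edge of the cube $\{0,1\}^6$. We write $C_{v,i}$ for the hub of the edge at vertex $v$ in direction $i$. There is an *arithmetic hub* $E_x$ for each unknown $x$, and an arithmetic hub $F_s$ for each slot $s$. There are two more hubs, $J$ and $N$. The sessions are as follows.

| Session | Layers, in order |
|---|---|
| cube session $v\in\{0,1\}^6$ | $\{C_{v,1}\},\dots,\{C_{v,6}\}$; then $\{J\}$ if $v=\mathbf 0$, and $\{N\}$ if $v=\mathbf 1$ |
| link $\ell$ | $\{N\},\ \{E_c\}$ |
| slot $s$ of unknown $x$ | $\{E_x\},\ \{F_s\}$ |
| constraint $\kappa$ | $\{F_s: s\text{ a left slot of }\kappa\},\ \{F_s: s\text{ a right slot of }\kappa\}$ |
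| carrier $*$ | $\{J\}$ |

Slot and constraint sessions are called *arithmetic*. Each arithmetic session $j$ has a *probed set* $A_j$ inside one of its layers:

- $A_s=\{E_x\}$ for a left slot $s$ of $x$;
- $A_s=\{F_s\}$ for a right slot $s$;
- $A_\kappa=\{F_s : s\text{ lies in the product }\alpha\text{ of }\kappa\}$.

The rest of that layer is denoted $B_j$.

Every session $j\neq *$ has an action $K_{j,i}$, a *relay*, after its $i$-th layer. Its last relay is $R_j$. The carrier instead continues through a *chain* of actions
$$J\to H_0\to H_1\to Q_{j_1}\to\dots\to Q_{j_p}\to R_* ,$$
with one *probe* $Q_j$ for each arithmetic session $j$. The chain actions are those after $J$. The remaining arrows into actions are these.

1. A hub in the first layer of $j$ has parent $W_j$. A hub in layer $i>1$ of $j$ has parent $K_{j,i-1}$.
2. The relay $K_{j,i}$ has as parents the hubs of layer $i$ and the sources of the *other* sessions through those hubs.
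3. All cube sources are parents of every arithmetic hub, and of every relay that has an arithmetic hub as a parent.
4. All cube hubs are parents of every chain action.
5. $N$ is a parent of $H_0$. All arithmetic sources are parents of $H_1$ and of $R_*$.
6. The hubs in $A_j$, and the sources of the sessions other than $j$ through them, are parents of $Q_j$.

The graph is acyclic. To see this, list the sources, the cube hubs by direction, $J$ and $N$, the $E_x$, the left $F_s$, the right $F_s$, and the chain. Insert each relay just after its layer.

The *route* of a session is the sequence of its source, layers and relays. For the carrier it is $W_*$, $J$ and the chain. A *side parent* on a route is a parent of one of its actions that does not lie in the preceding term.

**Lemma 2.** *(i) No side parent on the route of $j$ is $W_j$ or a descendant of $W_j$.*

*(ii) One can partition the sessions into at most $157$ groups, so that no source is an ancestor of the receiver of another session in its group. Each non-arithmetic session forms a group by itself.*

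Each group gets one reward, whose parents are the sources and receivers of the group. This completes $\mathcal G_0$. We set $Z=W_{\mathbf 0}$ and $X=R_*$.

The idea is that $J$ adds the message of session $\mathbf 0$ to the message of the carrier. The expert knows $Z$ and can subtract it again. The cube hubs tell the imitator this message up to one bit. The imitator can obtain that bit if some probed set has room to spare. A model that leaves no room anywhere must solve the odd system.

### 3.2 Imitation by Spare Capacity

Fix arbitrary domains. The *width* $T_j$ of session $j$ is the least value of $\|\cdot\|$ over the terms of its route after the source.

**Definition 4 (Deliverable Domains).** The domains are *deliverable* if, for all maps $e_j:\mathscr D_{W_j}\to[T_j]$ and $d_j:[T_j]\to\mathscr D_{R_j}$, some deterministic policy in $\Pi$ gives $R_j=d_j(e_j(W_j))$ for all $j$ at once. We call $m_j=e_j(W_j)$ the *message* of session $j$.

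**Lemma 3.** *If all choices of domains are deliverable, the rewards are imitable w.r.t. $\langle\mathcal G,\Pi\rangle$.*

Our policies start from the following *additive code*. Identify the domain of each action with the integers modulo its size. For each session $j$ and each of its layers, choose an injection of $[T_j]$ into the joint values of the layer. At $J$, use $m\mapsto m$ for both sessions. The coordinates of the image of $m_j$ are the *contributions* of $j$ to the hubs of that layer.

Each hub outputs the sum of its contributions. Each relay computes the other sessions' contributions from their sources, subtracts them, and recovers $m_j$. It outputs $m_j$, or $d_j(m_j)$ if it is the receiver. This serves every session except the carrier.

**Lemma 4.** *Under the additive code, the cube hubs and any one cube message determine all cube messages. If $T_v\ge3$ for every cube session $v$, the injections can be chosen so that the cube hubs alone determine them.*

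**Proposition 1.** *If the odd system has no solution, all choices of domains are deliverable.*

### 3.3 A Parity Obstruction

Given a solution $(q_x)$ of the odd system, we define a model $M_q$.

- The cube hubs, $J$ and the chain actions are binary.
- $\|N\|=q_c$, and $\|E_x\|=\|F_s\|=q_x$ for each slot $s$ of $x$.
- The source and relays of session $j$ have domain $[n_j]$. Here $n_j=2$ for cube sessions and the carrier, $n_\ell=q_c$, and $n_s=q_x$. For a constraint, $n_\kappa=\min(\alpha\beta,\gamma)$, evaluated at $q$.
- Sources are uniform. Each reward counts the sessions of its group with $R_j=W_j$.

Then $T_j=n_j$ for all $j$. The expert runs the additive code with $m_j=W_j$, passes $J$ along the chain, and subtracts $W_{\mathbf 0}$ at $R_*$. If the added arrow is bi-directed, we let the shared exogenous variable equal $W_{\mathbf 0}$. So the expert always achieves $R_j=W_j$ for every $j$.

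**Proposition 2.** *In $M_q$, no deterministic policy in $\Pi$ achieves $R_j=W_j$ for all sessions $j$ and all values of the sources.*

The proof counts modulo two. Each chain action must add a bit, computed from its side parents, to the bit it receives. We find an odd number of source configurations over which the effects of all these additions cancel.

## 4 Conclusion

Complete graphical criteria for imitation and for value of information cannot be extended to arbitrary information structures with several rewards. One unobserved confounder, or one withheld observation, makes the question undecidable.

The result has three limits. It concerns exact performance, and the loss in $M_q$ may be very small. It concerns finite domains that are not specified in advance. It also uses several rewards. For a single reward, the convoy example shows that the criterion of [6] is incomplete, but we do not know whether materiality is decidable there.

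## Broader Impact

Graphical criteria are used to certify that an agent has no need of a sensitive or unavailable input. Our results do not affect their soundness. They show that, for teams and agents with limited memory, the absence of a certificate does not establish that the input is needed.

## A Proofs

### Proof of Lemma 1

Call a relation on odd positive integers *definable* if it can be expressed by finitely many constraints, using $c$ and existentially quantified odd unknowns. Each of $x=y$ and $z=xy$ is definable by two inequalities. We use twice that ratios of odd positive integers are dense in the positive reals.

*The relation $u\le v+2$.* Take the constraints
$$b(u-1)<g,\qquad g^3\le v\,u^2b^3 .$$
By density, odd $b,g$ exist if and only if $(u-1)^3<vu^2$. This always holds for $u=1$. For $u\ge3$, the number
$$\frac{(u-1)^3}{u^2}=u-3+\frac{3u-1}{u^2}$$
lies strictly between $u-3$ and $u-2$. So the condition is $v\ge u-2$.

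We include one copy of these constraints with $u=c$ and the factor $v$ omitted. It forces $c=3$.

*The relation $v<u$.* Take $cb^2\le a^2$ and $va^2\le ucb^2$. These say
$$1\le \frac{a^2}{3b^2}\le \frac uv .$$
The first inequality is strict because $\sqrt3$ is irrational, so $v<u$. Conversely, if $v<u$, density supplies $a$ and $b$. Since all values are odd, $u=v+2$ is now definable.

*The relation $x+y=2z$.* Expanding both sides shows that it is equivalent to
$$(xz+2)(yz+2)=z^2(xy+4)+4 .$$
Both sides are built by multiplying and adding $2$, so the relation is definable. Omitting the factor $y$ defines $x+1=2z$.

*Positive integers.* Represent $n\ge1$ by the code $4n+1$. An odd $x$ is a code if and only if $c<x$ and $x+1=2z$ for some odd $z$. The code of $1$ is $c+2$.

Let $x,y$ be the codes of $n,n'$. Then $r$ is the code of $n+n'$ if and only if $x+y=2z=r+1$ for some odd $z$. Also $xy$ is the code of $4nn'+n+n'$. So $k=nn'$ if and only if $k+k+k+k+n+n'$ has code $xy$. Thus $1$, addition and multiplication are definable on codes. Every polynomial equation over the positive integers can be expressed with these.

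Finally, replace each unknown that has $r$ slots by $r+1$ copies, using a different copy in each slot. Join consecutive copies by inequalities in both directions, and mark one copy of $c$. Each copy now has a left slot and at most five slots, and no copy occurs on both sides of a constraint. The longest constraint is $g^3\le vu^2b^3$, which has nine slots. ∎

### Proof of Lemma 2

Say that an action *depends on* the sources among its ancestors. Rules 1–3 give the following facts, the first by induction on $i$.

- **(D1)** For $i\le6$, $C_{v,i}$ and $K_{v,i}$ depend only on cube sources $W_u$ such that $u$ agrees with $v$ in coordinates $i+1,\dots,6$.
- **(D2)** $N$ and $K_{\ell,1}$ depend only on cube sources and $W_\ell$. For a slot $s$ of $x$, $E_x$ and $K_{s,1}$ depend only on these and on the sources of slots of $x$.
- **(D3)** The first layer of $\kappa$, and $K_{\kappa,1}$, depend only on cube sources, $W_\ell$, $W_\kappa$, and the sources of all slots of unknowns that occur on the left of $\kappa$. The second layer may depend in addition on the sources of all slots of unknowns that occur on the right of $\kappa$.

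(i) We list the side parents on each route.

*Cube session $v$.* At step $i\le 6$ they are among $W_u$ and $K_{u,i-1}$, where $u$ is the neighbor of $v$ in direction $i$. By (D1), these involve only vertices that differ from $v$ in coordinate $i$. At step 7, the only side parent is $W_*$ or $W_\ell$.

*Link.* They are other sources and $K_{\mathbf 1,6}$, which depends only on cube sources.

*Constraint $\kappa$.* They are other sources and relays $K_{s,1}$. By (D2), these do not depend on $W_\kappa$.

*Slot $s$ of $x$.* They are among the other sources, $K_{\ell,1}$ and, if $s$ is a right slot of $\kappa$, the relay $K_{\kappa,1}$. In the last case $x$ does not occur on the left of $\kappa$. By (D2) and (D3), none of them depends on $W_s$.

*Carrier.* The only actions descending from $W_*$ are $J$, $R_{\mathbf 0}$ and the chain actions. None is a side parent on this route.

(ii) Let $j$ be a constraint $\kappa$ or a slot of $\kappa$. By (D3) and rules 2–3, $R_j$ depends on at most $1+9\cdot5=46$ arithmetic sources, including $W_j$. Join two arithmetic sessions if the receiver of one depends on the source of the other. Any $k$ sessions span at most $45k$ edges, so every subgraph has a vertex of degree at most $90$. Greedy coloring therefore gives at most $91$ groups. There are $66$ other sessions. ∎

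### Proof of Lemma 3

Take a model compatible with $\mathcal G$ and a group $\Lambda$. Consider the sources outside $\Lambda$, together with the exogenous variables of the receivers of $\Lambda$ and of the actions that are their ancestors. This collection is independent of $W_\Lambda$. Indeed, the only possible confounder joins $W_{\mathbf 0}$ and $R_*$. The action $R_*$ is an ancestor of no other action, and its group does not contain session $\mathbf 0$.

Fix the values of this collection. By Lemma 2(ii), each $R_j$ with $j\in\Lambda$ becomes a function $g_j$ of $W_j$ alone. By Lemma 2(i), as $W_j$ varies, each term of the route of $j$ is a function of the preceding term. Hence $g_j$ takes at most $T_j$ values.

So, on the support of $W_\Lambda$, the kernel $P(r_\Lambda\mid w_\Lambda)$ is a convex combination of tuples $(g_j)_{j\in\Lambda}$ of such maps. One such combination can be found from $P(\mathbf o)$ by solving a finite linear system with nonnegativity constraints.

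The imitator draws a tuple for each group from this combination, factors each $g_j$ as $d_j\circ e_j$, and runs the policy of Definition 4. Each pair $(W_\Lambda,R_\Lambda)$ then has its observational distribution. The reward of $\Lambda$ is a function of this pair and independent noise, so its distribution is preserved. ∎

### Proof of Lemma 4

The hub of an edge and the message at one endpoint determine the message at the other. Since the cube is connected, the first claim follows. In particular, two distinct message vectors that give the same hub values differ at every vertex.

Suppose all $T_v\ge3$, and choose the injections at the cube hubs independently and uniformly. Fix two message vectors that differ at every vertex. Let the hub of an edge $\{u,v\}$ have size $k$, so that $k\ge\max(T_u,T_v)$. The changes in its two contributions are independent and uniform over the nonzero residues modulo $k$. They cancel with probability
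$$\frac1{k-1}\le \big((T_u-1)(T_v-1)\big)^{-1/2}.$$

Every vertex has degree six. So all hubs agree on the two vectors with probability at most $\prod_v(T_v-1)^{-3}$. There are $\prod_vT_v(T_v-1)$ ordered pairs of such vectors. The expected number of colliding pairs is therefore at most
$$\prod_v \frac{T_v}{(T_v-1)^2}\le(3/4)^{64}<1 .$$
Hence some choice of injections has no collision. ∎

### Proof of Proposition 1

Fix domains and maps $e_j,d_j$. Run the additive code, with the injections of Lemma 4 if all cube widths are at least $3$. It remains to serve the carrier. Recall that $J=m_{\mathbf 0}+m_*$ modulo $\|J\|$.

*Step 1: at most one bit is missing.* By Lemma 4, $H_0$ can compute $m_{\mathbf 0}$ in each of three cases:

- all cube widths are at least $3$;
- some cube width is $1$;
- $T_\ell=1$, since $N$ then reveals $m_{\mathbf 1}$.

In these cases $H_0$ recovers $m_*$, the chain forwards it, and $R_*$ outputs $d_*(m_*)$.

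So assume that $T_\ell\ge2$ and that $T_v=2$ for some cube session $v$. Put $t=m_v\in\{0,1\}$. For $b\in\{0,1\}$, let $\tau_b$ be the value of $m_{\mathbf 0}$ implied by the cube hubs and $m_v=b$. Set $\tau_b=0$ if these are inconsistent. Every chain action can compute $\tau_0$ and $\tau_1$, and $m_{\mathbf 0}=\tau_t$.

*Step 2: some probed set has room to spare.* We claim that some arithmetic session $j$ satisfies
$$T_j\le 2\,\|B_j\|\,\big\lfloor \|A_j\|/2\big\rfloor. \tag{1}$$
Suppose not, and put $q_x=\|E_x\|$.

For a left slot $s$ of $x$, we have $2\lfloor q_x/2\rfloor<T_s\le q_x$. So $q_x$ is odd and $q_x=T_s\le\|F_s\|$. For a right slot $s$ of $x$, the same argument gives $\|F_s\|=T_s\le q_x$. Hence every constraint $\kappa$, evaluated at $q$, satisfies
$$\beta(\alpha-1)\le\|B_\kappa\|\big(\|A_\kappa\|-1\big)<T_\kappa\le\gamma .$$
Every unknown has a left slot, so all $q_x$ are odd. Also $q_c\ge T_\ell\ge2$. Thus $q$ solves the odd system, a contradiction.

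*Step 3: splitting the bit.* Take $j$ satisfying (1), and number the joint values of $A_j$ from $0$. By (1), we can encode $m_j$ injectively as a pair $(a,b)$, where $a<2\lfloor\|A_j\|/2\rfloor$ and $b$ is a joint value of $B_j$. Let $a'=a$ if $t=0$. If $t=1$, let $a'$ be $a$ with its last binary digit flipped. Session $j$ now contributes $(a',b)$ to this layer.

The hubs of the layer, and all relays that read them, know $t$ by rule 3. So the hubs can compute the new contributions, and every relay still recovers its message.

Let $\psi$ and $\varphi$ be the last binary digits of $a$ and $a'$. Then $t=\varphi\oplus\psi$. The probe $Q_j$ obtains $\varphi$ by subtracting the other sessions' contributions, which are unchanged. The actions $H_1$ and $R_*$ obtain $\psi$ from $W_j$.

*Step 4: correcting the carrier.* Let $n=T_*$. For $b\in\{0,1\}$, let $I_b=\{\tau_b+m:m\in[n]\}$, computed modulo $\|J\|$. Both sets have $n$ elements.

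Define $\lambda:I_0\cup I_1\to[n]$ by setting $\lambda(\tau_0+m)=m$ and mapping $I_1\setminus I_0$ bijectively onto $\lambda(I_0\setminus I_1)$. Then $\theta(m)=\lambda(\tau_1+m)$ is a permutation of $[n]$, and
$$\lambda(J)=\theta^t(m_*).$$
Every permutation is conjugate to its inverse, so there is a permutation $\rho$ with $\rho\theta\rho^{-1}=\theta^{-1}$. Choose $\lambda$ and $\rho$ by a fixed rule from $(\tau_0,\tau_1)$, so that all chain actions know them.

Every chain action can hold an element of $[n]$. They act as follows:

- $H_0$ outputs $\lambda(J)$;
- $H_1$ applies $\rho^{-\psi}$;
- $Q_j$ applies $\theta^{-\varphi}$, and the other probes forward their input;
- $R_*$ applies $(\theta^{-1}\rho)^{\psi}$ and then $d_*$.

If $\psi=0$, the permutations compose to $\theta^{-\varphi}=\theta^{-t}$. If $\psi=1$, they compose to
$$\theta^{-1}\rho\,\theta^{-\varphi}\rho^{-1}=\theta^{\varphi-1}=\theta^{-t}.$$
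In both cases $R_*=d_*(m_*)$. ∎

### Proof of Proposition 2

Suppose such a policy exists. Lemma 2(i) then gives:

> **(Inj)** When the other sources are fixed, every term of the route of $j$ is an injective function of $W_j$.

All sums of bits below are taken modulo $2$.

*Step 1: the cube is rigid.* Fix a vertex $v$ and $i\le6$. Let $\Gamma$ be the set of vertices that agree with $v$ in coordinates $i+1,\dots,6$. By (D1), $K_{v,i}$ is a function of the sources in $\Gamma$. By the proof of Lemma 2(i), all later side parents on the route of $v$ involve only sources outside $\Gamma$.

Fixing the sources outside $\Gamma$ shows that $W_v=R_v$ is a function of $K_{v,i}$. Both are binary, so $K_{v,i}=W_v+\text{const}$.

Hence each cube hub, and also $J$, is a function of the sources of its two sessions. By (Inj) it is injective in each of them, so it equals their sum plus a constant.

From now on, give all cube sources one common value $t\in\{0,1\}$. Then all cube hubs are constant, and $J=t+W_*+\text{const}$. Let $w$ denote the values of the link, slot and constraint sources. Let $w'$ denote its link and slot coordinates.

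*Step 2: the chain is additive.* Changing $W_*$ flips $J$ and every chain action, by (Inj). It changes no side parent on the carrier's route. So each chain action $H$ outputs its predecessor plus a function of its side parents. Write $f_H(t,w)$ for the value of that function, and put
$$\Delta_H(w)=f_H(0,w)+f_H(1,w).$$
Since $R_*=W_*$ for both values of $t$,
$$\sum_H\Delta_H(w)=1\qquad\text{for every } w. \tag{2}$$

*Step 3: an odd set of configurations.* Fix $w'$ and a constraint $\kappa$, and evaluate its products $\alpha,\beta,\gamma$ at $q$. By (D3), the joint value of $A_\kappa$ is a function $a(t,w_\kappa)$. Form a multigraph on the $\alpha$ joint values of $A_\kappa$. For each $w_\kappa\in[n_\kappa]$ it has one edge, joining $a(0,w_\kappa)$ to $a(1,w_\kappa)$. Loops are allowed.

Since $\|B_\kappa\|=\beta$, (Inj) shows that $a(t,\cdot)$ takes each value at most $\beta$ times. So every degree is at most $2\beta$.

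Suppose the multigraph were bipartite. As $\alpha$ is odd, its smaller side would have at most $(\alpha-1)/2$ vertices. It would then have at most $\beta(\alpha-1)$ edges. But
$$n_\kappa=\min(\alpha\beta,\gamma)>\beta(\alpha-1).$$
So it contains an odd cycle, possibly a loop. Let $O_\kappa(w')\subseteq[n_\kappa]$ be the edge set of one. By (D3), we can choose it as a function of only $w_\ell$ and the coordinates of slots of unknowns that occur on the left of $\kappa$.

Define
$$\Omega=\{w : w_\kappa\in O_\kappa(w')\text{ for every }\kappa\}.$$
The number of vectors $w'$ is odd, and so is the size of every $O_\kappa(w')$. Hence $\Omega$ has odd size. For the same reason, if a summand does not involve $w_\kappa$, then summation over $w_\kappa\in O_\kappa(w')$ can be dropped from a sum over $\Omega$.

*Step 4: every chain action cancels.* We show that $\sum_{w\in\Omega}\Delta_H(w)=0$ for each chain action $H$. The cube hubs are constant, so we ignore them.

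- **$H_1$ and $R_*$.** Their side parents do not change with $t$, so $\Delta_H=0$.

- **$H_0$.** By (D2), $\Delta_H$ depends only on $w'$, so it suffices to sum over all $w'$. Fix every coordinate except $w_\ell$. For each $t$, the map $w_\ell\mapsto N$ is a bijection, by (Inj) and $\|N\|=n_\ell$. So $\sum_{w_\ell}f_H(t,w)$ is the same for both values of $t$.

- **$Q_s$ for a left slot $s$ of $x$.** The same argument applies, using the bijection $w_s\mapsto E_x$. The remaining side parents are link or slot sources other than $W_s$.

- **$Q_s$ for a right slot $s$ of $\kappa$.** The side parents are $F_s$ and $W_\kappa$. By (D3), $\Delta_H$ depends only on $(w',w_\kappa)$. So it suffices to sum over $w'$ and $w_\kappa\in O_\kappa(w')$. The unknown of $s$ does not occur on the left of $\kappa$, so $O_\kappa(w')$ does not depend on $w_s$. We may therefore sum over $w_s$ first. This gives zero, because $w_s\mapsto F_s$ is a bijection for each $t$.

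- **$Q_\kappa$.** Fix every coordinate except $w_\kappa$. Then $f_H(t,w)=h(a(t,w_\kappa))$ for some function $h$. Summing $\Delta_H$ over $w_\kappa\in O_\kappa(w')$ counts the value of $h$ at each vertex of the cycle twice. This gives zero.

Summing (2) over $\Omega$ now gives $0=1$, a contradiction. ∎

### Proof of Theorem 1

Compute the odd system of Lemma 1 and the diagram of Section 3.1. Part (a) follows from Proposition 1 and Lemma 3.

For part (b), take $M_q$. The expert's return equals the number of sessions. Every configuration of the sources has positive probability. So, by Proposition 2, every deterministic policy in $\Pi$ has a smaller return, and hence so does every mixture. ∎

### Proof of Corollary 1

Theorem 1 with $Z\leftrightarrow X$ shows that imitability is $\Pi^0_1$-hard.

For materiality, add $Z\to X$. In case (b) this arrow is material. In case (a), take any model and let an optimal policy be the expert. Some mixture in $\Pi$ has the same return, so some deterministic policy in $\Pi$ does at least as well. Thus the arrow is immaterial, and materiality is $\Sigma^0_1$-hard.

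For fixed domain sizes, the existence of a model witnessing materiality is a first-order statement about the reals. It is therefore decidable. Enumerating domain sizes places materiality in $\Sigma^0_1$.

Now fix the observed domains and $P(\mathbf o)$. The mixtures form a compact simplex, and those that imitate in a given model form a closed subset. If no mixture works in all models inducing $P(\mathbf o)$, then no mixture works in some finite family of them. For each bound on the number and sizes of the models, the existence of such a family is again a first-order statement about the reals. So non-imitability is in $\Sigma^0_1$. ∎

### Proof of Corollary 2

A set of criteria as described would make the imitable instances, or the immaterial arrows, recursively enumerable. Both sets are $\Pi^0_1$-complete by Corollary 1, so this is impossible. A computable bound on domain sizes, combined with Tarski's theorem, would decide materiality. ∎
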